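\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\df}{\doteq}
\newcommand{\magn}[1]{\lvert #1\rvert}
\newcommand{\supnorm}[1]{\lVert #1\rVert_{\infty}}
\newcommand{\QED}{\quad$\bullet$}

\begin{document}
\title{A Short Proof of Stochastic Stability for Perturbed Learning Automata with Constant Step-Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Stochastic Stability}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Chasparis on perturbed learning automata in finite games with positive utilities. The theorem states that, as the perturbation vanishes, the invariant measures of the dynamics converge to the invariant distribution of a finite Markov chain on the pure strategy states. Earlier proofs combine an analysis of infinite sample paths, an ergodic theorem, and a resolvent approximation. We replace these by a one-step inequality, which follows from the inequality of arithmetic and geometric means: without perturbation, a high power of the probability of any action profile is a submartingale. This yields an explicit polynomial Lyapunov function in every such game, and the theorem follows by inserting two kinds of test function into the invariance equation.
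\end{abstract}

\section{Introduction}\label{sec:Introduction}

Learning automata \cite{Narendra89} are among the simplest rules for playing a repeated game. Each agent draws an action from a mixed strategy, and then shifts the strategy toward that action in proportion to the payoff it obtained. In the perturbed scheme of Chasparis and Shamma \cite{ChasparisShamma12}, an agent also makes a uniformly random choice with a small probability $\lambda$.

Chasparis \cite[Theorem~1]{Chasparis17} described the long-run behavior of this scheme for a constant step size. As $\lambda\to0$, the invariant measures concentrate on the pure strategy profiles. The limiting weights are those of a finite Markov chain, one transition of which consists of a single random choice followed by unperturbed learning. Nothing is assumed about the game except that its utilities are positive.

The present paper proves this theorem in full by an elementary argument. Suppose that an action profile currently has probability $p$. If it is played, its probability becomes at least $p^{1-2/K}$, for a suitable constant $K$. Without perturbation, the expected $K$th power of the new probability is therefore at least
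\[
p\cdot\bigl(p^{1-2/K}\bigr)^{K}=p^{K-1}\geq p^{K}.
\]
\emph{This one inequality gives the concentration on pure strategies, the existence and continuity of the absorption probabilities, and the irreducibility of the limiting chain.}

Section~\ref{sec:Learning} recalls the dynamics and reviews earlier work. Section~\ref{sec:Analysis} states the theorem and compares the proofs. Section~\ref{sec:Derivation} contains the new proof, and Section~\ref{sec:Conclusions} concludes.

\medskip
\noindent{\bf Notation:}
\begin{itemize}
\item $\Delta(k)$ is the set of probability vectors in $\mathbb{R}^k$, and $e_1,\dots,e_k$ are its vertices.
\item $\magn{\cdot}$ is the Euclidean norm of a vector or the cardinality of a finite set.
\item $\mathbb{I}_A$ is the indicator of a set $A$, and $\delta_z$ is the unit mass at $z$.
\item For a compact metric space $\cZ$, $C(\cZ)$ is the space of continuous real functions with the sup-norm $\supnorm{\cdot}$. We write $\mu[f]\df\int f\,d\mu$, and $\Rightarrow$ stands for weak convergence of probability measures (p.m.).
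\end{itemize}

\section{Reinforcement Learning}\label{sec:Learning}

\subsection{Terminology}

A game has agents $\cI=\{1,\dots,n\}$, finite action sets $\cA_i$, and utilities $u_i:\cA\to\mathbb{R}$, where $\cA\df\cA_1\times\dots\times\cA_n$ is the set of action profiles. As in \cite{Chasparis17}, we make the following standing assumption.

\begin{property}[Positive utilities]\label{P:Positive}
Each function $u_i$ is strictly positive on $\cA$.
\end{property}

A strategy profile is a point $x=(x_1,\dots,x_n)$ of $\bD\df\prod_i\Delta(\magn{\cA_i})$, and $x_{ij}$ is the probability that agent $i$ assigns to action $j$. For $\alpha\in\cA$, we put $e_\alpha\df(e_{\alpha_1},\dots,e_{\alpha_n})\in\bD$.

\subsection{Reinforcement-learning algorithm}

The dynamics are given in Table~\ref{Tb:Algorithm}. They depend on a perturbation $\lambda\in[0,1]$ and on a fixed step size $\epsilon>0$ such that
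\begin{equation}\label{eq:StepSize}
\epsilon u_i(\alpha)\leq1\qquad\text{for all }i\in\cI,\ \alpha\in\cA.
\end{equation}
Condition (\ref{eq:StepSize}) serves only to keep the strategies in the simplex. The analysis in \cite{Chasparis17} assumes it with strict inequality.

\begin{table}[t]
\fbox{\begin{minipage}{0.96\textwidth}
Given the strategy profile $x(t)$, one round consists of two steps.
\begin{enumerate}
\item (\emph{\textbf{actions}}) The agents choose independently. With probability $1-\lambda$, agent $i$ draws $\alpha_i(t+1)$ from $x_i(t)$. With probability $\lambda$, it \emph{trembles} and draws $\alpha_i(t+1)$ uniformly from $\cA_i$.
\item (\emph{\textbf{strategies}}) Agent $i$ observes its payoff and sets $x_i(t+1)=\cR_i(\alpha(t+1),x_i(t))$, where
\[
\cR_i(\alpha,x_i)\df x_i+\epsilon\,u_i(\alpha)\,(e_{\alpha_i}-x_i).
\]
\end{enumerate}
\end{minipage}}
\medskip
\caption{Perturbed learning automata.}
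\label{Tb:Algorithm}
\end{table}

\subsection{Related work}

\subsubsection*{Perturbed learning automata.}
The proof in \cite{Chasparis17} adapts a method developed for aspiration learning by Karandikar, Mookherjee, Ray and Vega-Redondo \cite{Karandikar98} and by Chasparis, Arapostathis and Shamma \cite{ChasparisAriShamma13}. The extended version \cite{Chasparis19} keeps this method, as does the recent work on an aspiration-based variant \cite{Chasparis25}. We know of no different proof of the theorem. A comparison is given in Section~\ref{sec:Discussion}.

\subsubsection*{Absorbing learning models.}
For $\lambda=0$, absorption at pure strategies is a classical phenomenon; see B\"orgers and Sarin \cite{BorgersSarin97} for two-player games. Norman's theory of distance-diminishing models \cite{Norman68a} gives uniform convergence and continuous absorption probabilities in a general setting, by operator-theoretic methods. Proposition~\ref{Pr:Limit} below is a conclusion of that known type, which we derive directly.

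Bounding absorption probabilities by subharmonic (or subregular) functions is also classical \cite{Norman68b,Narendra89}. The closest precursor of our choice of function is a bound of Lamberton, Pag\`es and Tarr\`es \cite[Corollary~1(a)]{Lamberton04}. For one automaton with two actions, they estimate an infinite product and show that the probability of absorption at an action is at least a power of its initial probability, with exponent inversely proportional to the step size. We take such a power with a larger exponent. The resulting slack gives a geometric drift inequality, of the kind studied in \cite{MeynTweedie09}, on the whole state space.

\subsubsection*{Rare mutations in finite chains.}
For finite state spaces, the reduction to a chain on the absorbing states appears in Fudenberg and Imhof \cite{FudenbergImhof06}; see also McAvoy \cite{McAvoy15}. In Section~\ref{sec:Perturbed} we test the invariance equation against harmonic functions of the unperturbed chain. This is the usual first-order solvability condition for singularly perturbed Markov chains (cf.~\cite{YinZhang05}).

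\subsection{Objective}

Our aim is to prove \cite[Theorem~1]{Chasparis17} without using any of the results above. We rely on three textbook facts only (see, e.g., \cite{Lerma03,Norris97}).
\begin{itemize}
\item[(F1)] On a compact metric space, every sequence of p.m.'s has a subsequence that converges weakly to a p.m.
\item[(F2)] On a compact metric space, a Markov kernel that maps continuous functions to continuous functions has an invariant p.m.
\item[(F3)] A finite irreducible stochastic matrix has exactly one invariant distribution, and all its entries are positive.
\end{itemize}

\section{Convergence Analysis}\label{sec:Analysis}

\subsection{Terminology and notation}

The pair $(\alpha(t),x(t))$ is a Markov chain on the compact metric space $\cZ\df\cA\times\bD$, where $\cA$ is discrete. Write $\cR(\alpha,x)\df(\cR_i(\alpha,x_i))_{i\in\cI}$. The transition probability function (t.p.f.) $P_\lambda$ of the chain acts on bounded measurable functions by
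\begin{equation}\label{eq:Kernel}
P_\lambda f(\beta,x)=\sum_{\alpha\in\cA}p^\lambda_\alpha(x)\,f\bigl(\alpha,\cR(\alpha,x)\bigr),
\end{equation}
where
\[
p^\lambda_\alpha(x)\df\prod_{i\in\cI}\Bigl((1-\lambda)x_{i\alpha_i}+\frac{\lambda}{\magn{\cA_i}}\Bigr).
\]
Let $P\df P_0$ be the \emph{unperturbed} t.p.f. Let $Q$ be the t.p.f.\ of a round conditioned on exactly one agent trembling, so that this agent is uniformly distributed over $\cI$. Both have the form (\ref{eq:Kernel}), with respective weights
\[
p_\alpha(x)\df\prod_{i\in\cI}x_{i\alpha_i},
\qquad
q_\alpha(x)\df\frac1n\sum_{i\in\cI}\frac{1}{\magn{\cA_i}}\prod_{j\neq i}x_{j\alpha_j}.
\]

\subsection{Stochastic stability}

The weights and the maps $\cR(\alpha,\cdot)$ are continuous, so $P_\lambda$, $P$ and $Q$ map $C(\cZ)$ into itself. By (F2), each $P_\lambda$ has an invariant p.m., that is, a p.m.\ $\mu_\lambda$ with $\mu_\lambda[P_\lambda f]=\mu_\lambda[f]$ for all bounded measurable $f$.

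\begin{definition}[Pure strategy states]
The pure strategy state of $\alpha\in\cA$ is $s_\alpha\df(\alpha,e_\alpha)$, and $\cS\df\{s_\alpha:\alpha\in\cA\}$.
\end{definition}

Since $\cA$ is discrete, for all sufficiently small $\delta>0$ the $\delta$-neighborhood of $s_\alpha$ in $\cZ$ is
\[
\cN_\delta(s_\alpha)=\{(\alpha,x)\in\cZ:\magn{x-e_\alpha}<\delta\}.
\]
From now on, $\delta$ is any such number.

\begin{theorem}[Stochastic stability; Chasparis \cite{Chasparis17}]\label{Th:Main}
There is a unique probability vector $\pi=(\pi_s)_{s\in\cS}$ with the following properties.
\begin{itemize}
\item[(a)] For every choice of invariant p.m.'s $\mu_\lambda$ of $P_\lambda$, $\lambda>0$,
\[
\mu_\lambda\Rightarrow\hat\mu\df\sum_{s\in\cS}\pi_s\delta_s\qquad\text{as }\lambda\to0.
\]
\item[(b)] The limits
\begin{equation}\label{eq:Phat}
\hat P_{ss'}\df\lim_{t\to\infty}QP^t\bigl(s,\cN_\delta(s')\bigr),\qquad s,s'\in\cS,
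\end{equation}
exist and do not depend on $\delta$. They form an irreducible stochastic matrix, and $\pi$ is its unique invariant distribution.
\end{itemize}
\end{theorem}

\subsection{Discussion}\label{sec:Discussion}

The argument of \cite{Chasparis17,Chasparis19} has four stages.
\begin{enumerate}
\item Infinite products and a Borel--Cantelli argument are used to show that unperturbed play is eventually constant.
\item An ergodic theorem is invoked to obtain a kernel $\Pi$ with $\supnorm{P^tf-\Pi f}\to0$ for $f\in C(\cZ)$.
\item The measure $\mu_\lambda$ is shown to be invariant for an auxiliary chain built from the resolvent of $P$, and the kernel of that chain is shown to approach $Q\Pi$.
\item The limiting chain is shown to be irreducible by changing one agent's action at a time.
\end{enumerate}
Much of the difficulty lies in the second stage. Uniform convergence does not follow from the Feller property and the existence of an invariant p.m., as a chain alternating between two states shows. It needs an argument specific to the model, or a theory such as that of \cite{Norman68a}.

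Here the first two stages are replaced by a one-step inequality and a geometric series (Section~\ref{sec:Unperturbed}). The third is replaced by the first-order expansion of the polynomial $p^\lambda_\alpha$ in $\lambda$ (Section~\ref{sec:Perturbed}). For the fourth we keep the idea of \cite{Chasparis17}, with an explicit lower bound (Section~\ref{sec:Finite}).

The Lyapunov function below belongs to the Markov chain at fixed $\epsilon$, and its degree grows like $1/\epsilon$. It does not provide a Lyapunov function for the ODE that approximates the dynamics as $\epsilon\to0$, so there is no conflict with the cycling of that ODE in some games.

\section{Technical Derivation}\label{sec:Derivation}

\subsection{Unperturbed process}\label{sec:Unperturbed}

By Property~\ref{P:Positive}, we can fix an integer $K>2$ such that $\epsilon u_i(\alpha)\geq2/K$ for all $i$ and $\alpha$. Define continuous functions $v_\alpha,W:\cZ\to[0,1]$ by
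\[
v_\alpha(\beta,x)\df
\begin{cases}
p_\alpha(x)^K&\text{if }\beta=\alpha,\\
0&\text{otherwise,}
\end{cases}
\qquad\quad
W\df1-\sum_{\alpha\in\cA}v_\alpha.
\]
Thus $W(\beta,x)=1-p_\beta(x)^K$, and \emph{$W$ vanishes exactly on $\cS$}.

\begin{proposition}[One-step drift]\label{Pr:Drift}
Let $\kappa\df\magn{\cA}^{1-K}/K\in(0,1)$. Then:
\begin{itemize}
\item[(a)] $Pv_\alpha\geq v_\alpha$ for every $\alpha\in\cA$;
\item[(b)] $PW\leq(1-\kappa)W$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Fix $z=(\beta,x)\in\cZ$. When $\alpha$ is played, the coordinate $y=x_{i\alpha_i}$ becomes
\[
y+\epsilon u_i(\alpha)(1-y)\;\geq\;\Bigl(1-\frac2K\Bigr)y+\frac2K\cdot1\;\geq\;y^{1-2/K},
\]
by the weighted inequality of arithmetic and geometric means. Multiplying over $i$ gives $p_\alpha(\cR(\alpha,x))\geq p_\alpha(x)^{1-2/K}$. Hence
\begin{equation}\label{eq:Key}
Pv_\alpha(z)=p_\alpha(x)\,p_\alpha\bigl(\cR(\alpha,x)\bigr)^K\;\geq\;p_\alpha(x)^{K-1}\;\geq\;v_\alpha(z).
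\end{equation}

(b) Let $m\df\max_\alpha p_\alpha(x)\geq1/\magn{\cA}$. Then $W(z)\geq1-m^K$, while (\ref{eq:Key}) gives $PW(z)\leq1-m^{K-1}$. Since $1-m\geq(1-m^K)/K$, we obtain
\[
PW(z)\leq(1-m^K)-m^{K-1}(1-m)\leq(1-\kappa)(1-m^K)\leq(1-\kappa)W(z),
\]
as claimed.\QED
\end{proof}

Iterating these inequalities produces the absorption probabilities of the unperturbed process.

\begin{proposition}[Absorption probabilities]\label{Pr:Limit}
There are functions $h_\alpha\in C(\cZ)$, $\alpha\in\cA$, such that:
\begin{itemize}
\item[(a)] $Ph_\alpha=h_\alpha$, $h_\alpha\geq v_\alpha$ and $\sum_\alpha h_\alpha=1$; in particular, $h_\alpha(s_\alpha)=1$ and $h_\beta(s_\alpha)=0$ for $\beta\neq\alpha$;
\item[(b)] $P^t(z,\cN_\delta(s_\alpha))\to h_\alpha(z)$ as $t\to\infty$, uniformly in $z\in\cZ$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The functions $Pv_\alpha-v_\alpha$ are nonnegative, and their sum is $W-PW\leq W$. Applying $P^t$ and using Proposition~\ref{Pr:Drift}(b),
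\[
0\leq P^{t+1}v_\alpha-P^tv_\alpha\leq P^tW\leq(1-\kappa)^t.
\]
So the continuous functions $P^tv_\alpha$ increase uniformly to a continuous limit $h_\alpha\geq v_\alpha$. Letting $t\to\infty$ in $P(P^tv_\alpha)=P^{t+1}v_\alpha$ and in $\sum_\alpha P^tv_\alpha=1-P^tW$ gives the two identities. The values on $\cS$ follow from $v_\alpha(s_\alpha)=1$.

(b) Write $N\df\cN_\delta(s_\alpha)$. The set $F\df(\{\alpha\}\times\bD)\setminus N$ is compact and disjoint from $\cS$, so $W\geq\eta$ on $F$ for some $\eta\in(0,1]$. The function $\magn{\mathbb{I}_N-v_\alpha}$ equals $W$ on $N$, is at most $1$ on $F$, and vanishes elsewhere. It is therefore at most $W/\eta$ everywhere, and
\[
\magn{P^t(z,N)-P^tv_\alpha(z)}\leq P^tW(z)/\eta\leq(1-\kappa)^t/\eta.
\]
Since $P^tv_\alpha\to h_\alpha$ uniformly, (b) follows.\QED
\end{proof}

\subsection{Expansion of the perturbed t.p.f.}\label{sec:Perturbed}

The $i$th factor of $p^\lambda_\alpha(x)$ is $x_{i\alpha_i}+\lambda(1/\magn{\cA_i}-x_{i\alpha_i})$. Multiplying out gives
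\[
p^\lambda_\alpha=p_\alpha+n\lambda(q_\alpha-p_\alpha)+O(\lambda^2),
\]
with a remainder of at most $2^n\lambda^2$ in absolute value. Thus, for each $f\in C(\cZ)$, we have $P_\lambda f=Pf+n\lambda(Qf-Pf)+O(\lambda^2)$ uniformly on $\cZ$. Integrating against any invariant p.m.\ $\mu_\lambda$ of $P_\lambda$ yields
\begin{equation}\label{eq:Balance}
\mu_\lambda[f-Pf]=n\lambda\,\mu_\lambda[Qf-Pf]+O(\lambda^2).
\end{equation}
The choice $f=W$ locates the limit points of $\mu_\lambda$, and the choice $f=h_\beta$ determines their weights.

\begin{proposition}[Limit points of invariant p.m.'s]\label{Pr:LimitPoints}
Suppose that $\mu_\lambda\Rightarrow\mu$ along a sequence of positive $\lambda$ tending to $0$. Then $\mu=\sum_\alpha\nu_\alpha\delta_{s_\alpha}$ for a probability vector $\nu$ that satisfies
\begin{equation}\label{eq:Stationary}
\nu_\beta=\sum_{\alpha\in\cA}\nu_\alpha\,Qh_\beta(s_\alpha)\qquad\text{for all }\beta\in\cA.
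\end{equation}
\end{proposition}

\begin{proof}
Take $f=W$ in (\ref{eq:Balance}). By Proposition~\ref{Pr:Drift}(b),
\begin{equation}\label{eq:Concentration}
0\leq\kappa\,\mu_\lambda[W]\leq\mu_\lambda[W-PW]=O(\lambda).
\end{equation}
Hence $\mu[W]=0$. Since $W>0$ outside $\cS$, the measure $\mu$ has the stated form.

Next take $f=h_\beta$. As $Ph_\beta=h_\beta$, dividing (\ref{eq:Balance}) by $n\lambda$ gives
\[
\mu_\lambda[Qh_\beta-h_\beta]=O(\lambda).
\]
The integrand is continuous, so $\mu[h_\beta]=\mu[Qh_\beta]$. This is (\ref{eq:Stationary}), because $\mu[h_\beta]=\nu_\beta$ by Proposition~\ref{Pr:Limit}(a).\QED
\end{proof}

\subsection{The finite-state chain}\label{sec:Finite}

\begin{proposition}[Irreducibility of $\hat P$]\label{Pr:Irreducible}
The limits (\ref{eq:Phat}) exist and are given by $\hat P_{s_\alpha s_\beta}=Qh_\beta(s_\alpha)$. The matrix $\hat P$ is stochastic and irreducible.
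\end{proposition}

\begin{proof}
The formula follows by applying $Q$ to Proposition~\ref{Pr:Limit}(b). The rows sum to one because $\sum_\beta h_\beta=1$.

Let $\beta$ differ from $\alpha$ in the action of exactly one agent $i$. Then $q_\beta(e_\alpha)=1/(n\magn{\cA_i})$ and $p_\beta(\cR(\beta,e_\alpha))=\epsilon u_i(\beta)$. Since $h_\beta\geq v_\beta$,
\[
\hat P_{s_\alpha s_\beta}\geq Qv_\beta(s_\alpha)=\frac{(\epsilon u_i(\beta))^K}{n\magn{\cA_i}}>0.
\]
Any profile can be turned into any other by at most $n$ such changes, so $\hat P$ is irreducible.\QED
\end{proof}

\subsection{Proof of Theorem~\ref{Th:Main}}

By Proposition~\ref{Pr:Irreducible} and (F3), the matrix $\hat P$ does not depend on $\delta$ and has a unique invariant distribution $\pi$. This gives (b).

By (F1), every sequence of positive $\lambda$ tending to $0$ has a subsequence along which $\mu_\lambda$ converges weakly. By Propositions~\ref{Pr:LimitPoints} and~\ref{Pr:Irreducible}, the limit is carried by $\cS$ and its weights are invariant for $\hat P$, so it equals $\hat\mu$. This gives (a). Finally, invariant p.m.'s $\mu_\lambda$ exist and weak limits are unique, so no other vector satisfies (a).\QED

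\section{Conclusions \& Future Work}\label{sec:Conclusions}

We derived the stochastic-stability theorem of \cite{Chasparis17} from the one-step inequality (\ref{eq:Key}), for every finite game with positive utilities and every step size satisfying (\ref{eq:StepSize}). The proof also gives a rate of concentration: by (\ref{eq:Concentration}) and Markov's inequality, $\mu_\lambda$ puts mass $O(\lambda)$ outside any fixed neighborhood of $\cS$.

By (F3), every pure strategy state has positive limiting weight when $\epsilon$ is fixed. Equilibrium selection therefore concerns the relative size of these weights as $\epsilon\to0$, a question taken up in \cite{Chasparis19}. Our constants deteriorate quickly in that regime, and sharper subharmonic functions would be needed to address it by the present method.

\end{document}
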